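# The Log-Star Price of Unbiased Filtering from the Terminal Outputs of Independent Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unbiased filter of Jasra, Maama and Ombao for partially observed diffusions combines the terminal weights and test-function values of independent particle filters. Its expected cost is infinite. Under a conjecture, its stated cost for a mean square error of $\mathcal O(\epsilon^2)$ is $\mathcal O(\epsilon^{-2}|\log\epsilon|^{2+\delta})$, with high probability. We determine how far this design can be improved, when multinomial resampling is used at every step and one averages $M$ copies of a fixed unbiased estimator of finite variance. Let $\log^*$ be the iterated logarithm and let $\omega\ge1$ be non-decreasing. Under the same regularity assumptions, a cost of order $M\omega(\log^*M)$, in probability, can be achieved for all models by estimators linear in the test function if and only if $\sum_p p/\omega(p)<\infty$. Thus $\epsilon^{-2}(\log^*\epsilon^{-1})^{2+\delta}$ is achievable, with no conjecture, and $\epsilon^{-2}(\log^*\epsilon^{-1})^{2}$ is not. The lower bound holds for Brownian motion, where there is no discretization error. For an indicator test function it covers every adaptive, non-linear use of the terminal outputs.

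## 1 Introduction

Let the signal be the solution of
$$dX_t=\alpha(X_t)\,dt+\beta(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d, \tag{1.1}$$
with $W$ a standard Brownian motion in $\mathbb R^d$. Noisy observations of $X$ arrive at integer times. We want estimates of the filter that have finite variance and no bias, either from the time step or from the number of particles.

Jasra, Law and Yu [10] obtained such estimates by applying the randomization of [15, 18, 19] to both the time step and the number of particles. Jasra, Maama and Ombao [12] combined this with the antithetic coupled filter of [11]. Both methods run several particle filters independently and use only what those filters output at the current time. This makes them recursive and easy to parallelize.

Both methods also have infinite expected cost, and [10, Section 3.2] judges it unlikely that tuning can change this. Efficiency is therefore measured by the cost, with high probability, of $M\asymp\epsilon^{-2}$ independent copies; see also [20]. The figure given in [12], under a conjectured variance bound, is $\mathcal O(\epsilon^{-2}|\log\epsilon|^{2+\delta})$ for any $\delta>0$.

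Methods that use more information can do better. When the signal can be simulated exactly, the method of [16] has finite variance and finite expected cost, but it needs each run's estimate of the normalizing constant. We know of no lower bound for estimators that, like those of [10, 12], have only the terminal outputs. We call these *independent-run estimators*; the precise definition is in Section 4.1. Our contributions are as follows.

1. For planar Brownian motion, two observations and an indicator test function, no independent-run estimator is unbiased with finite variance and finite expected cost on a ball of smooth likelihoods. For a smooth test function the same holds for linear estimators, a class that includes [10, 12].
2. In the same setting, $M$ copies cannot cost $\mathcal O(M\omega(\log^*M))$ in probability throughout the ball, if $\omega$ is non-decreasing and $\sum_p p/\omega(p)=\infty$.
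3. If this series converges, we construct a recursive, linear, independent-run estimator with that cost. It is unbiased and has finite variance under the assumptions of [12].
4. For strongly mixing signals that can be simulated exactly, the single-level version of this estimator has variance bounded uniformly in time.

Regarding 2. and 3., the logarithm in the cost of [12] can be replaced by $\log^*$, but the exponent $2+\delta$ cannot then be lowered to $2$. A new estimator is needed for this, because no tuning of the one in [12] goes below order $M\log^2M$ for all models (Remark A.2).

Section 2 describes the model and Section 3 the particle filters. Section 4 contains the class of estimators, the example, the new algorithm and the theorems. The assumptions and all proofs are in the appendix.

## 2 Model and Discretization

### 2.1 State-Space Model

The data are fixed, and $g_k(x)$ denotes the likelihood of the $k$-th observation given $X_k=x$. For bounded measurable $\varphi$, the filter is
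$$\pi_k(\varphi)=\frac{\mathbb E[\varphi(X_k)\prod_{t=1}^kg_t(X_t)]}{\mathbb E[\prod_{t=1}^kg_t(X_t)]}. \tag{2.1}$$
Assumptions (A1-2) are those of [12]. They ask for bounded, smooth, elliptic coefficients and for smooth likelihoods bounded above and below.

### 2.2 Time Discretization

Put $\Delta_l=2^{-l}$ and $h_{ijm}=\frac12\sum_r\beta_{rm}\,\partial_r\beta_{ij}$. One step of the truncated Milstein scheme of [7], with increment $z\sim\mathcal N_d(0,\Delta_lI_d)$, is
$$x_i\mapsto x_i+\alpha_i(x)\Delta_l+\sum_j\beta_{ij}(x)z_j+\sum_{j,m}h_{ijm}(x)\big(z_jz_m-\Delta_l\mathbb I\{j=m\}\big).$$
Write $X^l$ for the resulting process and $\pi^l_k$ for (2.1) with $X^l$ in place of $X$.

For $l\ge1$, the antithetic triple $(X^l,X^{l,a},X^{l-1})$ is formed by grouping the increments of $X^l$ into consecutive pairs. The path $X^{l,a}$ uses each pair in reverse order, and $X^{l-1}$ uses the sum of each pair.

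## 3 Review of Existing Methods

Consider a Markov chain $(\xi_t)_{t\ge1}$ and positive potentials $G_t$.

> **Algorithm 1: Particle Filter.**
> 1. Draw $\xi_1^1,\dots,\xi_1^N$ independently from the law of $\xi_1$.
> 2. For $t\ge1$, and independently for each $i$, select an index $j$ with probability proportional to $G_t(\xi_t^j)$. Draw $\xi^i_{t+1}$ by one transition of the chain from $\xi^j_t$.

The ordinary particle filter at level $l$ has $\xi_t=X_t^l$ and $G_t=g_t$. At time $k$, the *terminal weight* of a particle at $x$ is $g_k(x)$. We write $D_0^N$ for the weighted average of $\varphi$ at level $0$.

In the coupled filters of [8, 11], which are those used in [10, 12], each particle carries two or three *copies* of the signal. The copies are resampled through a maximal coupling. Each copy again has terminal weight $g_k(x)$.

Our construction uses a different coupling, in which the copies are resampled together and corrected by importance weights. This idea is from [9, 2]. For $l\ge1$, run Algorithm 1 with $\xi_t$ the path of the antithetic triple up to time $t$ and with $G_t(\xi_t)=g_t(X_t^{l-1})$. Copy $s\in\{l,(l,a),l-1\}$ has terminal weight
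$$w^s=g_k(X_k^s)\prod_{t<k}\frac{g_t(X_t^s)}{g_t(X_t^{l-1})},$$
which can be updated recursively. The estimate of $[\pi_k^l-\pi_k^{l-1}](\varphi)$ is
$$D_l^N=\frac{\sum_i\{w^{i,l}\varphi(X_k^{i,l})+w^{i,l,a}\varphi(X_k^{i,l,a})\}}{\sum_i\{w^{i,l}+w^{i,l,a}\}}-\frac{\sum_iw^{i,l-1}\varphi(X_k^{i,l-1})}{\sum_iw^{i,l-1}}. \tag{3.1}$$

## 4 Unbiased Filtering from Independent Runs

### 4.1 General Framework

Fix $k$ and $\varphi$. A *run* is one execution, up to time $k$ and with fresh randomness, of any filter in Section 3. At level $l$ with $N$ particles it costs $N\Delta_l^{-1}$ per unit of time. Its *terminal output* lists the terminal weight and the value of $\varphi$ for every copy of every particle.

**Definition 4.1.** An *independent-run estimator* is a measurable procedure that starts from a random seed. At each stage, as a function of the seed and the terminal outputs so far, it either requests a run of a chosen type, level and size, or stops and returns a real number $Z$. It has no other access to the likelihoods. Its cost is the total cost of its runs.

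The estimator is *linear* if $Z$ is a linear combination of the reported values of $\varphi$, and the requests and coefficients depend only on the seed and the terminal weights.

The estimators of [10, 12] are linear independent-run estimators, as are their coupled-sum variants. When we call an estimator unbiased, we include the requirement that it stops almost surely.

Let $b_0=1$, $b_{p+1}=2^{b_p}$ and $\log^*x=\min\{p:b_p\ge x\}$. Throughout, $\omega:\mathbb N_0\to[1,\infty)$ is non-decreasing. Let $T_M$ be the total cost of $M$ independent copies of an estimator. The estimator *attains* $\omega$ at a given model if
$$\frac{T_M}{M\,\omega(\log^*M)},\quad M\in\mathbb N,\quad\text{is bounded in probability.}$$
The deciding condition will be
$$\sum_{p\ge0}\frac{p+1}{\omega(p)}<\infty. \tag{4.1}$$

### 4.2 A Brownian Example

Take $d=2$, $\alpha=0$, $\beta=I_2$, $x_0=0$ and $k=2$. Write $x=(u,v)$, and identify functions on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ with periodic functions. Set $g_t\equiv1$ for $t\ge2$, and let $g_1=g$ range over the complete metric space
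$$\mathcal G=\{g\in\mathcal C^2(\mathbb T^2):\|g-g^\circ\|_{\mathcal C^2}\le\tfrac12\},\qquad g^\circ(u,v)=3+\sin2\pi u.$$
All these models satisfy (A1-2), and $\pi_k^l=\pi_k$ for every $l$. The test functions are
$$\varphi_0(u,v)=\mathbb I\{\sin2\pi v>0\},\qquad\varphi_1(u,v)=\tfrac12(1+\sin2\pi v).$$

### 4.3 An Extrapolated Unbiased Particle Filter

For $n\in\mathbb N$ and $1\le i\le n$, set
$$N_i=\lceil n^6/i^4\rceil,\qquad a_i=\prod_{j\le n,\ j\ne i}\frac{N_i}{N_i-N_j},\qquad Y_{l,n}=\sum_{i=1}^na_iD_l^{N_i}, \tag{4.2}$$
where the $n$ runs are independent. This is Richardson extrapolation in $1/N$. Extrapolation of fixed order in the number of particles appears in [3] for McKean–Vlasov systems. Spreading the nodes so that the coefficients stay small at high order is the idea of [14] in Hamiltonian simulation.

The block $Y_{l,n}$ has variance of the same order as a single run of equal cost, while its bias is exponentially small in $n$. The sizes in a telescoping sum can therefore grow like a tower of exponentials. Given $\omega$ satisfying (4.1), put
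$$n_p=b_p^4,\qquad m_p=(n_p/n_{p-1})^6,\qquad\lambda_p=\min\Big\{(p+1)^2,\ \inf_{q\ge p}\frac{\omega(q)}{q+1}\Big\}.$$

> **Algorithm 2: Extrapolated Unbiased Particle Filter.**
> 1. Draw $l,p\in\mathbb N_0$ independently, with $\mathbb P_L(l)\propto\Delta_l^{5/4}$ and $\mathbb P_P(p)\propto\lambda_pn_p^{-6}$.
> 2. If $p=0$, set $\Xi_{l,0}=Y_{l,1}$. Otherwise, using independent blocks, set
> $$\Xi_{l,p}=Y_{l,n_p}-\frac1{m_p}\sum_{j=1}^{m_p}Y^{(j)}_{l,n_{p-1}}.$$
> 3. Return $Z=\Xi_{l,p}/\{\mathbb P_L(l)\mathbb P_P(p)\}$.

The runs are chosen at time $0$ and depend on neither $k$ nor the model, so the estimator is recursive. It is a linear independent-run estimator.

The *single-level version* applies to any Markov signal whose transitions can be sampled at unit cost. It omits $l$ and $\mathbb P_L$, and uses the ordinary particle filter estimate in (4.2).

### 4.4 Mathematical Results

**Theorem 4.1.** *Consider the example of Section 4.2 and suppose that (4.1) fails. Let either*

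1. *$\varphi=\varphi_0$, and $Z$ be any independent-run estimator; or*
2. *$\varphi=\varphi_1$, and $Z$ be a linear independent-run estimator.*

*If $Z$ is unbiased for $\pi_2(\varphi)$ and has finite variance for every $g\in\mathcal G$, then the set of $g$ at which it attains $\omega$ is meagre in $\mathcal G$. In particular, taking $\omega\equiv1$, its expected cost is infinite outside a meagre set.*

By Baire's theorem, the complement of a meagre set is dense. No bound on the variance or cost is assumed to be uniform in $g$.

**Theorem 4.2.** *Suppose that (4.1) holds.*

1. *Assume (A1-2). For every $k$ and every bounded $\varphi\in\mathcal C_b^2$, Algorithm 2 is unbiased for $\pi_k(\varphi)$, has finite variance and attains $\omega$.*
2. *For a signal that can be simulated exactly, with each $g_t$ bounded above and away from zero, the single-level version has the same three properties for every bounded measurable $\varphi$.*
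3. *If in addition the mixing assumption (A3) holds, the variance in 2. is bounded uniformly in $k$.*

Thus a linear independent-run estimator can be unbiased, have finite variance and attain $\omega$, for all models satisfying (A1-2) and all bounded $\varphi\in\mathcal C_b^2$, exactly when (4.1) holds. Part 2 of Theorem 4.2 shows that part 1 of Theorem 4.1 is also sharp. For instance, $(p+1)^2\log^{1+\delta}(p+3)$ is attainable and $(p+1)^2\log(p+3)$ is not.

The lower bound arises as follows. Imagine a rare particle with a very large weight $K$. It affects the filter in proportion to $K$, but normalization caps its effect on a run with $N\ll K$ particles. The class $\mathcal G$ contains no such weights. However, the law of a run is analytic in each weight, so a smooth perturbation of $g$ can imitate a heavy particle, at an amplitude that is exponentially small in a power of $K$. Any unbiased estimator must then spend both variance and cost between the scales $K$ and $\exp(CK^4)$. There are about $\log^*M$ disjoint ranges of this kind below $M$.

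Three limits on the scope should be noted.

- The results concern the asymptotics in $M$ of a fixed estimator. The constants of Algorithm 2 are very large, and we make no claim about practical budgets.
- The bound on the high-probability cost does not cover designs that change with $\epsilon$. The conclusion on expected cost applies to each such design separately.
- Theorem 4.1 fails if runs also report their estimates of the normalizing constant, by [16, Proposition 7]. It therefore shows that some information beyond the terminal outputs is necessary for finite expected cost.

## A Proofs

### A.1 Some Notations

$C$ and $c$ denote positive finite constants that may change from line to line. $\mathcal C_b^2$ is the class of twice continuously differentiable functions with bounded first and second derivatives. The Hellinger distance is $H^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. By the Cauchy–Schwarz inequality,
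$$|\mathbb EY-\mathbb E'Y|\le H(\mathbb P,\mathbb P')\,\{2\mathbb EY^2+2\mathbb E'Y^2\}^{1/2}. \tag{A.1}$$
Inequalities of this type are a standard source of variance bounds; see [6].

- **(A1)** $\alpha$ and $\beta$ are bounded with components in $\mathcal C_b^2$, the $h_{ijm}$ have bounded first derivatives, and $\beta\beta^\top$ is uniformly positive definite.
- **(A2)** Each $g_t$ is in $\mathcal C_b^2$ and is bounded above and away from zero.
- **(A3)** The state space is Polish, and the transitions have densities with respect to one probability measure. These densities and the $g_t$ lie between two positive constants that do not depend on time.

We use three known results.

**(R1)** [7, Lemmas 4.2 and 4.6, Theorem 4.10]. Under (A1), for fixed $k$ and integers $t\le k$,
$$\mathbb E|X_t^l-X_t|^2\le C\Delta_l,\qquad\mathbb E|X^l_t-X^{l,a}_t|^4+\mathbb E\big|\tfrac12(X_t^l+X_t^{l,a})-X_t^{l-1}\big|^2\le C\Delta_l^2.$$

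**(R2)** [4, Theorem 7.4.4]. Let $\eta_t^N$ be the empirical measure of $\xi_t^{1:N}$ in Algorithm 1, and let $\eta_t$ be the predictor that it approximates. Under (A3), for any initial law and all $t,N,q\in\mathbb N$,
$$\|[\eta_t^N-\eta_t](f)\|_{L^q}\le C\|f\|_\infty\sqrt{q/N}.$$

**(R3)** [13, Theorem 3.1]. Under (A3) there is a $\varrho<1$ such that, for $N\ge2$ and any two initial configurations at any time, the laws of the particle system $j$ steps later are within $\varrho^{\lfloor j/(C\log N)\rfloor}$ in total variation.

### A.2 Technical Results for the Lower Bound

We work in the example of Section 4.2. Constants in this subsection do not depend on $g$, $N$ or $K$.

Let $\mu$ be the law of $X_1$ on $\mathbb T^2$. It has a smooth positive density $\phi$. For $\varphi\in\{\varphi_0,\varphi_1\}$, let $s(x)=\mathbb E\varphi(x+W_1)$. This is a smooth function of $v$ alone, and $s(-v)=1-s(v)$. The heat kernel multiplies the $j$-th Fourier mode by $e^{-2\pi^2j^2}$. Hence the range of $s$ is $[\frac12-\sigma,\frac12+\sigma]$ with $0<\sigma<10^{-8}$.

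The target is
$$\vartheta(g)=\pi_2(\varphi)=\mu(gs)/\mu(g).$$
Every $g\in\mathcal G$ takes values in $[\frac32,\frac92]$, and $g(\cdot,v)$ takes every value in $[\frac52,\frac72]$ for each $v$. Since $\mu(g^\circ(s-\frac12))=0$, we have $|\vartheta(g)-\frac12|\le\sigma/3$.

For Brownian motion all copies of a particle coincide at integer times. So every filter of Section 3 reduces to the ordinary one, whatever the level, and all terminal weights equal $1$. When $\varphi=\varphi_0$, a run of size $N$ therefore reports $N$ bits, with law
$$Q_g^N=\mathbb E\big[\mathrm{Ber}(S)^{\otimes N}\big],\qquad S=\frac{\sum_ig(X^i)s(X^i)}{\sum_ig(X^i)},\qquad X^1,\dots,X^N\ \text{i.i.d. with law }\mu.$$
We use the same definition of $Q^N_g$ when $\varphi=\varphi_1$.

Replacing $g$ by $g'$ changes each of $S$ and $\vartheta$ by at most $\|g-g'\|_\infty$. Since $H^2$ is jointly convex and subadditive over products,
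$$|\vartheta(g)-\vartheta(g')|\le\|g-g'\|_\infty,\qquad H^2(Q_g^N,Q_{g'}^N)\le CN\|g-g'\|_\infty^2. \tag{A.2}$$

**Lemma A.1.** *For each $g\in\mathcal G$ and $N\in\mathbb N$ there is a holomorphic function $\Psi$ on $\{\operatorname{Re}w>-1\}\times\mathbb C$, with values in a Hilbert space, with the following properties. For continuous $m$, the Fisher information of $\tau\mapsto Q^N_{g+\tau m}$ at $\tau=0$ is at most*
$$2N\Big\|\int m(x)\,\Psi\big(g(x),s(x)-\vartheta(g)\big)\,\mu(dx)\Big\|^2. \tag{A.3}$$
*Moreover, for $\operatorname{Re}w\ge0$ and $r\in\mathbb C$,*
$$\|\Psi(w,r)\|\le C\,\frac{N^2|r|+N^{3/2}}{\max(|w|,N)^2}\,e^{20|w||r|^2}. \tag{A.4}$$

*Proof.* The law $Q_g^1$ does not depend on $g$, so for $N=1$ take $\Psi=0$.

Let $N\ge2$, $\vartheta=\vartheta(g)$ and $\nu=\mathrm{Ber}(\vartheta)^{\otimes N}$. The Hilbert space is the complex space $L^2(\nu)$. For $\varepsilon\in\{0,1\}^N$ put
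$$\psi_i=\frac{\varepsilon_i-\vartheta}{\vartheta(1-\vartheta)},\qquad J(z)=\prod_{i=1}^N(1+z\psi_i).$$
The density of $Q_g^N$ with respect to $\nu$ is $q=\mathbb EJ(S-\vartheta)$.

We have $\nu(\psi_i)=0$, $\nu(\psi_i^2)\le5$ and $|\psi_i|\le3$. Thus $\|J(z)\|^2\le e^{5N|z|^2}$ for $z\in\mathbb C$. Cauchy's estimate on a circle of radius $N^{-1/2}$ gives
$$\|J'(z)\|\le e^5\sqrt N\,e^{5N|z|^2}. \tag{A.5}$$

We first bound $q$ from below. The variables $\zeta_i=g(X^i)(s(X^i)-\vartheta)$ are independent, centred and bounded by $10\sigma$. With bars denoting averages over the particles, $S-\vartheta=\bar\zeta/\bar g$. Hence $\mathbb E(S-\vartheta)^2\le100\sigma^2/N$ and
$$|\mathbb E(S-\vartheta)|=\big|\mathbb E\big[\bar\zeta\,(1/\bar g-1/\mu(g))\big]\big|\le50\sigma/N.$$
Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ now give $\log q\ge-150\sigma-900\sigma^2$. So $q\ge\frac12$.

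Next let $\Sigma=\sum_{i\ge2}g(X^i)$ and $\Upsilon=\sum_{i\ge2}\zeta_i$, so that $N/2\le\Sigma\le5N$. Define
$$\Psi(w,r)=\sqrt N\,\mathbb E\Big[\frac{\Sigma r-\Upsilon}{(w+\Sigma)^2}\,J'(z)\Big],\qquad z=\frac{wr+\Upsilon}{w+\Sigma}.$$
At $w=g(X^1)$ and $r=s(X^1)-\vartheta$ we have $z=S-\vartheta$, and the fraction inside the expectation is $\partial z/\partial w$. Keep $\nu$ fixed and differentiate the density of $Q^N_{g+\tau m}$. By exchangeability of the particles, the derivative at $0$ is
$$\dot q=\sqrt N\int m\,\Psi(g,s-\vartheta)\,d\mu.$$
The Fisher information is $\nu(\dot q^2/q)\le2\|\dot q\|^2$, which proves (A.3).

Finally let $V=|\Upsilon|/\sqrt N$. If $\operatorname{Re}w\ge0$, then $|w+\Sigma|\ge\max(|w|,N/2)$, and so
$$N|z|^2\le4|w||r|^2+8V^2.$$
Hoeffding's inequality gives $\mathbb P(V>x)\le2\exp\{-x^2/(200\sigma^2)\}$. Hence $\mathbb E[(1+V)e^{40V^2}]\le C$. Combining these bounds with (A.5) proves (A.4). ∎

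The next lemma is the classical recovery formula based on a Blaschke product; see [17].

**Lemma A.2.** *Let $K\ge9$ be an integer, $R=K^3$ and $w_i=\frac52+i/R$ for $1\le i\le R$. There are real numbers $c_i$ with $\sum_i|c_i|\le e^{K^4}$ such that*
$$\Big\|F(K)-\sum_{i=1}^Rc_iF(w_i)\Big\|\le e^{-K^2}\sup_{|w-K|\le K}\|F(w)\|$$
*for every Hilbert-space-valued $F$ that is holomorphic near the disc $\{|w-K|\le K\}$.*

*Proof.* Put $z_i=1-w_i/K\in(0,1-1/K)$ and $\mathfrak B(z)=\prod_i(z-z_i)/(1-z_iz)$. By the residue theorem,
$$\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{\mathfrak B(0)}{\mathfrak B(z)}\,F(K-Kz)\,\frac{dz}z=F(K)-\sum_ic_iF(w_i),\qquad c_i=-\frac{\mathfrak B(0)}{z_i\mathfrak B'(z_i)}.$$
On the circle $|\mathfrak B|=1$, and $|\mathfrak B(0)|\le(1-1/K)^R\le e^{-K^2}$. This gives the error bound.

The $z_i$ are at least $1/(KR)$ apart, so $|\mathfrak B'(z_i)|\ge(KR)^{1-R}$. Also $|\mathfrak B(0)|\le z_i$. Therefore $\sum_i|c_i|\le K^{4K^3}\le e^{K^4}$. ∎

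**Lemma A.3.** *Let $\delta(K)=K^{-1/2}e^{-12K^4}$. There is a $K_*$ such that the following holds for integers $K\ge K_*$. If the closed $\mathcal C^2$-ball of radius $e^{-K}$ about $g$ lies in $\mathcal G$, then it contains a $g'$ such that, for all $N$,*
$$\vartheta(g')-\vartheta(g)\ge\frac{\delta(K)}{10},\qquad H^2(Q_g^N,Q_{g'}^N)\le C\,\delta(K)^2\,N\min(1,N/K).$$

*Proof.* Put $\rho=K^{-1/2}$, $h=e^{-2K^4}$ and $\tau=e^{-12K^4}$. Take $K$ large, and in particular such that $\rho\le\sigma/2$.

Choose $v_*$ with $s(v_*)=\vartheta(g)+\rho$, and then $u_i$ with $g(u_i,v_*)=w_i$. Let $\chi_i$ be a smooth probability density supported within distance $h$ of $(u_i,v_*)$, with $\|\chi_i\|_{\mathcal C^2}\le Ch^{-4}$. Set
$$m=\phi^{-1}\sum_ic_i\chi_i,\qquad g'=g+\tau m.$$
Then $\|g'-g\|_{\mathcal C^2}\le Ce^{-3K^4}\le h\le e^{-K}$.

Fix $N$ and any $\tilde g$ on the segment from $g$ to $g'$. Let $\Psi$ be the function of Lemma A.1 for $(\tilde g,N)$. By (A.2), on the support of $\chi_i$,
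$$|\tilde g-w_i|+|s-\vartheta(\tilde g)-\rho|\le Ch.$$
By (A.4), $\|\Psi(w,r)\|\le Ce^{40K}$ whenever $\operatorname{Re}w\ge0$, $|w|\le2K$ and $|r|\le1$. Cauchy's estimates then show that $\Psi$ is $Ce^{40K}$-Lipschitz on $[1,5]\times[-\frac12,\frac12]$. Applying Lemma A.2 to $\Psi(\cdot,\rho)$ gives
$$\Big\|\int m\,\Psi(\tilde g,s-\vartheta(\tilde g))\,d\mu-\Psi(K,\rho)\Big\|\le Ce^{40K}\big(e^{K^4}h+e^{-K^2}\big)\le K^{-2}. \tag{A.6}$$

Since $K\rho^2=1$, (A.4) gives $\|\Psi(K,\rho)\|\le C\rho\min(1,N/K)$; one checks $N\le K$ and $N>K$ separately. Also $K^{-2}\le\rho\min(1,N/K)$. By (A.3), the Fisher information is therefore at most $CN\rho^2\min(1,N/K)^2$ along the whole segment. The Hellinger distance is at most half the integral of the square root of the information. As $\tau\rho=\delta(K)$, this proves the second claim.

The argument for (A.6) also applies to the function $(w,r)\mapsto r$. So along the segment the derivative of $\vartheta$ in the direction $m$ is
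$$\frac{\mu\big(m(s-\vartheta(\tilde g))\big)}{\mu(\tilde g)}\ge\frac{\rho-K^{-2}}5\ge\frac\rho{10}.$$
Integration proves the first claim. ∎

Now fix a procedure whose runs of size $N$ have law $Q_g^N$. Let $N^{(1)},N^{(2)},\dots$ be the sizes that it requests, let $\mathcal N$ be their sum, and put
$$\Lambda_g(t)=\mathbb E_g[\mathcal N\wedge t].$$
The cost is at least $\mathcal N$.

For $t\in\mathbb N$, the procedure *with budget $t$* is halted just before any run that would take the total size above $t$. Let $I(t)$ index the runs that it performs, and let $\mathbb P_g^t$ be the law of the seed and of their outputs. This record determines $\mathcal N\wedge t$ and $Z\,\mathbb I\{\mathcal N\le t\}$.

**Lemma A.4.** *For $g,g'\in\mathcal G$,*
$$H^2(\mathbb P_g^t,\mathbb P_{g'}^t)\le\tfrac12(\mathbb E_g+\mathbb E_{g'})\sum_{i\in I(t)}H^2\big(Q_g^{N^{(i)}},Q_{g'}^{N^{(i)}}\big). \tag{A.7}$$
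*Moreover, if $\mathbb P_g(T_M\le x)\ge\frac12$, then $\Lambda_g(x)\le4x/M$.*

*Proof.* Condition on the seed. Let $p_i$ and $p_i'$ be the probability mass functions of the first $i$ outputs, padded with a dummy symbol after halting. Put $A_i=\sum\sqrt{p_ip_i'}$, so that $A_0=1$. Then
$$2(A_{i-1}-A_i)=\sum\sqrt{p_{i-1}p'_{i-1}}\;\mathbb I\{i\in I(t)\}\,H^2\big(Q_g^{N^{(i)}},Q_{g'}^{N^{(i)}}\big).$$
There are at most $t$ runs, and the squared distance is $2(1-A_t)$. Sum over $i$, use $\sqrt{pp'}\le(p+p')/2$, and integrate over the seed. This gives (A.7).

For the second claim use $e^{-y}\le1-\frac12(y\wedge1)$ for $y\ge0$:
$$\tfrac12\le e\,\big(\mathbb E_ge^{-\mathcal N/x}\big)^M\le\exp\{1-M\Lambda_g(x)/(2x)\}.\qquad∎$$

### A.3 Proof of Theorem 4.1

**Step 1: reduction to bits.** In case 1 the outputs already have law $Q_g^N$.

In case 2 all terminal weights equal $1$. After merging identical copies, $Z=\sum_i\gamma_i\varphi_1(X_2^i)$, where the sum is over all particles of all runs. The run sizes and the $\gamma_i$ depend only on the seed. Given the seed and the resampled particles at time $1$, the variables $\varphi_1(X_2^i)$ are independent, each with variance at least some $c>0$. Hence $\mathbb E\sum_i\gamma_i^2\le c^{-1}\mathbb E_gZ^2<\infty$.

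Replace each $\varphi_1(X_2^i)$ by a conditionally independent bit with that mean. The expectation and cost of $Z$ do not change, and its variance increases by at most $\frac14\mathbb E\sum_i\gamma_i^2$. The bits of a run have law $Q_g^N$. So in both cases we may assume that the outputs have this law.

**Step 2: closed sets.** For $A\in\mathbb N$ let
$$\mathcal G_A=\{g\in\mathcal G:\ \mathbb E_gZ^2\le A,\ \ \Lambda_g(M)\le A\,\omega(\log^*M)\text{ for all }M\in\mathbb N\}.$$
By the second part of Lemma A.4, every $g$ at which $\omega$ is attained lies in some $\mathcal G_A$.

By (A.2) and (A.7), $g\mapsto\mathbb P_g^t$ is continuous in total variation. Hence $\Lambda_g(M)$ is continuous in $g$, and $\mathbb E_gZ^2=\sup_t\mathbb E_g[(Z^2\wedge t)\,\mathbb I\{\mathcal N\le t\}]$ is lower semicontinuous. So $\mathcal G_A$ is closed.

It remains to show that $\mathcal G_A$ has empty interior in $\mathcal G$. Suppose not. Then it contains a ball of $\mathcal C^2(\mathbb T^2)$, with centre $g_\emptyset$ and radius $r_0>0$. We deduce (4.1), which is a contradiction.

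**Step 3: a family of models.** The construction is a multiscale form of Assouad's hypercube [1]. Take a large integer $K_1\ge K_*$ with $2e^{-K_1}<r_0$, and put
$$\delta_j=\delta(K_j),\qquad K_{j+1}=\lceil\delta_j^{-4}\rceil.$$
Then $K_{j+1}^5\le e^{250K_j^4}\le2^{K_j^5}$. So there is a constant $j_0$ with $\log^*K_{n+1}\le n+j_0$ for all $n$.

For a binary word $\mathsf w$ of length $j-1$, set $g_{\mathsf w0}=g_{\mathsf w}$. Let $g_{\mathsf w1}$ be the perturbation of $g_{\mathsf w}$ given by Lemma A.3 with $K=K_j$. For $\theta\in\{0,1\}^{\mathbb N}$ let $g_\theta=\lim_jg_{\theta_1\cdots\theta_j}$. Since $\sum_je^{-K_j}\le2e^{-K_1}$, the lemma applies at every stage, and every $g_\theta$ lies in $\mathcal G_A$. We abbreviate the subscript $g_\theta$ to $\theta$.

Let $\theta'$ be obtained from $\theta$ by flipping coordinate $j$. Each of $g_\theta$ and $g_{\theta'}$ is within $2e^{-K_{j+1}}\le\delta_j/K_j$ of its $j$-th approximant. Lemma A.3 and (A.2) therefore give
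$$|\vartheta(g_\theta)-\vartheta(g_{\theta'})|\ge\frac{\delta_j}{20},\qquad H^2(Q_\theta^N,Q_{\theta'}^N)\le C\delta_j^2N\min(1,N/K_j). \tag{A.8}$$

**Step 4: variance and cost at one scale.** For $j\ge2$ define
$$v_j(\theta)=\mathbb E_\theta\big[Z^2\,\mathbb I\{K_{j-1}<\mathcal N\le K_{j+1}\}\big],\qquad\kappa_j(\theta)=\mathbb E_\theta\sum_{i\in I(K_{j+1})}N^{(i)}\min\big(1,N^{(i)}/K_j\big).$$
A run in $I(K_{j+1})$ has size $N\le K_{j+1}$, and $\sum_{j:K_{j+1}\ge N}\min(1,N/K_j)\le3$ for every $N$. Hence
$$\sum_jv_j(\theta)\le2A,\qquad\sum_{j\le n}\kappa_j(\theta)\le3\Lambda_\theta(K_{n+1})\le3A\,\omega(n+j_0). \tag{A.9}$$

Let $\mathcal I=\{n:A\,\omega(n+j_0)\le n^3\}$. Take $n\in\mathcal I$ and $n/2<j\le n$, so that $\Lambda_\theta(K_{j+1})\le8j^3$ for every $\theta$. By unbiasedness and (A.8), $|\mathbb E_\theta Z-\mathbb E_{\theta'}Z|\ge\delta_j/20$. We split this difference according to the value of $\mathcal N$.

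- *The event $\mathcal N\le K_{j-1}$.* Apply (A.1), (A.7) and (A.8) with budget $K_{j-1}$. The contribution is at most $C\sqrt A\,\delta_jK_{j-1}K_j^{-1/2}$.
- *The event $\mathcal N>K_{j+1}$.* By the Cauchy–Schwarz and Markov inequalities, the contribution is at most $2(8Aj^3/K_{j+1})^{1/2}\le C\sqrt A\,j^{3/2}\delta_j^2$.
- *The remaining event.* Apply (A.1), (A.7) and (A.8) with budget $K_{j+1}$. The contribution is at most
$$C\delta_j\{v_j(\theta)+v_j(\theta')\}^{1/2}\{\kappa_j(\theta)+\kappa_j(\theta')\}^{1/2}.$$

The first two contributions are $o(\delta_j)$, uniformly in $\theta$. So for all large $n\in\mathcal I$, all $j\in(n/2,n]$ and all $\theta$,
$$\{v_j(\theta)+v_j(\theta')\}^{1/2}\{\kappa_j(\theta)+\kappa_j(\theta')\}^{1/2}\ge c.$$
Let $\bar v_j$ and $\bar\kappa_j$ be the averages of $v_j$ and $\kappa_j$ over independent fair bits $\theta_1,\theta_2,\dots$. Flipping one bit preserves this law. Averaging the last display and using the Cauchy–Schwarz inequality gives $\bar v_j\bar\kappa_j\ge c$.

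**Step 5: summing over scales.** By the Cauchy–Schwarz inequality and (A.9), for large $n\in\mathcal I$,
$$cn^2\le\Big(\sum_{n/2<j\le n}\sqrt{\bar v_j\bar\kappa_j}\Big)^2\le3A\,\omega(n+j_0)\sum_{n/2<j\le n}\bar v_j.$$
Thus $n/\omega(n+j_0)\le CAn^{-1}\sum_{n/2<j\le n}\bar v_j$. The right-hand side is summable in $n$, because $\sum_{j\le n<2j}n^{-1}\le1$ and $\sum_j\bar v_j\le2A$. For $n\notin\mathcal I$ we have $n/\omega(n+j_0)<A/n^2$. Hence $\sum_nn/\omega(n+j_0)<\infty$, which is equivalent to (4.1). ∎

**Remark A.1.** For general state-space models, the lower bound holds even if the estimator sees the positions of all terminal particles. With $s$ defined from $\varphi_0$, replace the Brownian kernel on $\mathbb T^2$ by
$$2\{s(x)\varphi_0(x')+(1-s(x))(1-\varphi_0(x'))\}\,dx'.$$
This model satisfies (A3), and $\mu$ becomes the uniform law. Given the bits, the law of the terminal positions does not depend on $g$, so they can be generated from the seed. The proof is otherwise unchanged.

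**Remark A.2.** The estimator of [12] draws $p$ from a law $\mathbb P_P$ and forms the difference of nested estimates that use $N_{p-1}<N_p$ particles. Take Brownian motion, $k=1$, $g_1\equiv1$ and $\varphi=\varphi_1$. At the base level the nested estimates are sample means, so finite variance requires
$$\sum_{p\ge1}\frac{N_{p-1}^{-1}-N_p^{-1}}{\mathbb P_P(p)}<\infty.$$
Since $\mathbb P_P(p)\le\mathbb P(\mathcal N>x)$ for $x<N_p$, it follows that $\int_{N_0}^\infty x^{-2}\,\mathbb P(\mathcal N>x)^{-1}dx<\infty$. The Cauchy–Schwarz inequality gives $\mathbb E[\mathcal N\wedge t]\ge c\log^2(t/N_0)$. By the argument for the second part of Lemma A.4, the median of $T_M$ is at least $cM\log^2M$ for large $M$.

### A.4 Technical Results for the Upper Bound

For the chain and potentials of Algorithm 1, let $M_t$ be the transition kernel from time $t-1$ to time $t$. Put
$$\gamma_t(f)=\mathbb E\Big[f(\xi_t)\prod_{r<t}G_r(\xi_r)\Big],\qquad\eta_t=\frac{\gamma_t}{\gamma_t(1)},\qquad\gamma_t^N(f)=\eta_t^N(f)\prod_{r<t}\eta_r^N(G_r).$$

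**Lemma A.5.** *The $N_i$ in (4.2) are distinct and lie in $[n^2,n^6]$, and*
$$\sum_iN_i\le3n^6,\qquad|a_i|\le8\cdot2^{-i},\qquad\sum_i\frac{a_i^2}{N_i}\le Cn^{-6}.$$
*Moreover, $\sum_ia_iQ(1/N_i)=Q(0)$ for every polynomial $Q$ of degree less than $n$.*

*Proof.* The unrounded numbers $n^6/i^4$ are at least $n^2$ and at least $4n$ apart. The last claim is Lagrange's interpolation formula.

Without rounding, $|a_i|$ would equal
$$\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}\ \prod_{j\ne i}\frac{j^2}{j^2+i^2}\le\frac{2(n!)^2}{(n-i)!\,(n+i)!}\,2^{-(i-1)}\le4\cdot2^{-i}.$$
Rounding multiplies this by at most $(1+n^{-2})^{n-1}(1-\frac1{4n})^{-(n-1)}<2$. The two sums are now bounded directly. ∎

The next lemma is a form of the polynomial expansions of [5]. We include its short proof.

**Lemma A.6.** *For bounded potentials and bounded $f_1,\dots,f_q$, there is a polynomial $Q$ of degree at most $(q-1)t$ such that $\mathbb E\prod_j\gamma_t^N(f_j)=Q(1/N)$ for all $N$, and $Q(0)=\prod_j\gamma_t(f_j)$.*

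*Proof.* For a partition $\mathcal P$ of $\{1,\dots,q\}$, let
$$c_{\mathcal P}(x)=x^{q-|\mathcal P|}\prod_{i=1}^{|\mathcal P|-1}(1-ix).$$
This has degree at most $q-1$. At $x=0$ it equals $1$ for the partition into singletons and $0$ otherwise. Write $f_E=\prod_{j\in E}f_j$.

Given the past, the particles at time $t\ge2$ are independent with law $f\mapsto\gamma^N_{t-1}(G_{t-1}M_tf)/\gamma_{t-1}^N(G_{t-1})$. Grouping equal particle indices, the conditional expectation of $\prod_j\gamma_t^N(f_j)$ is
$$\sum_{\mathcal P}c_{\mathcal P}(1/N)\,\gamma_{t-1}^N(G_{t-1})^{q-|\mathcal P|}\prod_{E\in\mathcal P}\gamma_{t-1}^N(G_{t-1}M_tf_E).$$
Each term contains exactly $q$ factors $\gamma_{t-1}^N(\cdot)$. For $t=1$ the expectation is $\sum_{\mathcal P}c_{\mathcal P}(1/N)\prod_E\eta_1(f_E)$. The claim follows by induction on $t$. ∎

**Lemma A.7.** *Let $R^N=\eta_k^N(f)/\eta_k^N(h)$, $R=\eta_k(f)/\eta_k(h)$ and $\mathcal E_n=|\sum_ia_i\mathbb ER^{N_i}-R|$.*

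1. *If $G_1,\dots,G_{k-1}$ and $h$ take values in $[1/B,B]$ and $|f|\le Bh$, then $\mathcal E_n\le Ce^{-cn}$, with constants that depend only on $k$ and $B$.*
2. *Under (A3), with $G_t=g_t$, $h=g_k$ and $f=g_k\varphi$, we have $\mathcal E_n\le C\|\varphi\|_\infty2^{-n^{1/3}}$, with $C$ independent of $k$.*

*Proof.* For a constant $\Gamma>0$, put $U^N=1-\gamma_k^N(h)/\Gamma$ and $U=1-\gamma_k(h)/\Gamma$. Then
$$R^N=\frac{\gamma_k^N(f)}\Gamma\sum_{j=0}^{q-1}(U^N)^j+R^N(U^N)^q.$$
By Lemma A.6, the mean of the first term is a polynomial in $1/N$ of degree at most $(q-1)k$, with value $R(1-U^q)$ at $0$. So if $(q-1)k<n$, Lemma A.5 gives
$$\mathcal E_n\le\|f/h\|_\infty\Big(|U|^q+8\max_i\mathbb E|U^{N_i}|^q\Big). \tag{A.10}$$

For part 1, take $\Gamma=B^k$ and $q=\lceil n/k\rceil$. Both $U$ and $U^N$ then lie in $[0,1-B^{-2k}]$, and the claim follows.

For part 2, we may assume that $\|\varphi\|_\infty=1$ and that $n$ is large. Let $q=\lceil n^{1/3}\rceil$ and $\ell=\lceil n^{1/2}\rceil$.

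If $k>\ell$, restart each filter at time $k-\ell+1$ with independent draws from $\eta_{k-\ell+1}$. This leaves $R$ unchanged. By (R3) and $N_i\le n^6$, it changes each $\mathbb ER^{N_i}$ by at most $Ce^{-c\sqrt n/\log n}\le C2^{-q}$. It therefore suffices to treat $k\le\ell$ with an arbitrary initial law. In that case $(q-1)k<n$.

Take $\Gamma=\gamma_k(g_k)$. Then $U=0$ and
$$1-U^N=\prod_{t\le k}(1+e_t),\qquad e_t=\frac{\eta_t^N(g_t)}{\eta_t(g_t)}-1.$$
Expand the product, and use Hölder's inequality, (R2) and $N_i\ge n^2$:
$$\|U^{N_i}\|_{L^q}\le\prod_{t\le k}\big(1+\|e_t\|_{L^{q\ell}}\big)-1\le\big(1+C\sqrt{q\ell}/n\big)^\ell-1.$$
Since $\ell\sqrt{q\ell}/n=\mathcal O(n^{-1/12})$, this is at most $\frac12$ for large $n$. Now apply (A.10). ∎

**Lemma A.8.** *Assume (A1-2), and let $\varphi\in\mathcal C_b^2$ be bounded. Put $d_0=\pi_k^0(\varphi)$ and $d_l=[\pi_k^l-\pi_k^{l-1}](\varphi)$ for $l\ge1$. Then, for all $l$ and $N$,*
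$$|d_l|\le C\Delta_l,\qquad\mathbb E(D_l^N-d_l)^2\le C\Delta_l^2/N.$$

*Proof.* We first show that, for potentials in $[1/B,B]$ and bounded $f$,
$$\mathbb E\big([\eta_t^N-\eta_t](f)\big)^2\le C\,\eta_t(f^2)/N, \tag{A.11}$$
with $C$ depending only on $t$ and $B$. This is clear for $t=1$.

For $t\ge2$, the conditional variance of $\eta_t^N(f)$ given the past has expectation at most $\mathbb E\eta_t^N(f^2)/N$. By Lemma A.6 with $q=1$,
$$\mathbb E\eta_t^N(f^2)\le C\,\mathbb E\gamma_t^N(f^2)\le C\eta_t(f^2).$$
The conditional mean of $[\eta_t^N-\eta_t](f)$ is $\eta_{t-1}^N(\tilde f)/\eta_{t-1}^N(G_{t-1})$, where $\tilde f=G_{t-1}(M_tf-\eta_t(f))$. We have $\eta_{t-1}(\tilde f)=0$ and $\eta_{t-1}(\tilde f^2)\le C\eta_t(f^2)$. Induction proves (A.11), and the case $l=0$ follows.

Let $l\ge1$. For $\psi\in\{1,\varphi\}$, define on the path space of the triple
$$f_\psi=\tfrac12\{w^l\psi(X_k^l)+w^{l,a}\psi(X_k^{l,a})\},\qquad\bar f_\psi=w^{l-1}\psi(X_k^{l-1}),\qquad e_\psi=f_\psi-\bar f_\psi.$$
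These functions are bounded, and $f_1$ and $\bar f_1$ are bounded away from zero, uniformly in $l$. By (3.1),
$$D_l^N=\frac{\eta_k^N(f_\varphi)}{\eta_k^N(f_1)}-\frac{\eta_k^N(\bar f_\varphi)}{\eta_k^N(\bar f_1)}=\frac{\eta_k^N(e_\varphi)}{\eta_k^N(f_1)}-\frac{\eta_k^N(\bar f_\varphi)\,\eta_k^N(e_1)}{\eta_k^N(f_1)\,\eta_k^N(\bar f_1)}. \tag{A.12}$$
Since $X^l$ and $X^{l,a}$ have the same law, the same expression with $\eta_k$ in place of $\eta_k^N$ equals $d_l$.

The function $F(x_{1:k})=\psi(x_k)\prod_{t\le k}g_t(x_t)$ is in $\mathcal C_b^2$, and
$$e_\psi=\frac{\frac12\{F(X^l_{1:k})+F(X^{l,a}_{1:k})\}-F(X^{l-1}_{1:k})}{\prod_{t<k}g_t(X_t^{l-1})}.$$
Taylor's formula about the midpoint of the two fine paths gives
$$|e_\psi|\le C\sum_{t\le k}\Big\{|X_t^l-X_t^{l,a}|^2+\big|\tfrac12(X_t^l+X_t^{l,a})-X_t^{l-1}\big|\Big\}.$$
The measure $\eta_k$ has a bounded density with respect to the law of the triple. So (R1) gives $\eta_k(e_\psi^2)\le C\Delta_l^2$, and hence $|d_l|\le C\Delta_l$.

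Each term on the right of (A.12) has the form $A^N\eta_k^N(e_\psi)$. Here $A^N$ is bounded and, by (A.11), is within $C/\sqrt N$ of its limit $A$ in $L^2$. The error of such a term is
$$A^N[\eta_k^N-\eta_k](e_\psi)+(A^N-A)\,\eta_k(e_\psi).$$
By (A.11), its $L^2$-norm is at most $C\Delta_l/\sqrt N$. ∎

### A.5 Proof of Theorem 4.2

**The sequence $\lambda_p$.** By its definition, $\sum_{p\le n}\lambda_p\le\omega(n)$. Since $\omega$ is non-decreasing,
$$\sup_{q\ge p}\frac{q+1}{\omega(q)}\le2\sum_{r\ge\lfloor p/2\rfloor}\frac1{\omega(r)}.$$
Summing over $p$ and using (4.1) gives $\sum_p\lambda_p^{-1}<\infty$.

**Part 1: variance.** Lemmas A.5 and A.8 give
$$\operatorname{Var}Y_{l,n}\le C\Delta_l^2n^{-6},\qquad|\mathbb EY_{l,n}-d_l|\le C\Delta_l.$$
Apply part 1 of Lemma A.7 to each of the two ratios in the middle of (A.12), or to $D_0^N$. This gives $|\mathbb EY_{l,n}-d_l|\le Ce^{-cn}$, uniformly in $l$. Combining the two bounds on the bias,
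$$(\mathbb EY_{l,n}-d_l)^2\le C\Delta_l^{3/2}e^{-cn/2}.$$

For $p\ge1$ we have
$$e^{-cn_{p-1}/2}=e^{-cb_{p-1}^4/2}\le C2^{-24b_{p-1}}=Cn_p^{-6},\qquad m_pn_{p-1}^6=n_p^6.$$
It follows that $\mathbb E\Xi_{l,p}^2\le C\Delta_l^{3/2}n_p^{-6}$. This also holds for $p=0$, since $|d_l|\le C\Delta_l$. Hence
$$\mathbb EZ^2=\sum_{l,p}\frac{\mathbb E\Xi_{l,p}^2}{\mathbb P_L(l)\mathbb P_P(p)}\le C\sum_l\Delta_l^{1/4}\sum_p\lambda_p^{-1}<\infty.$$

**Part 1: unbiasedness.** As $Z$ is integrable, we may sum in any order:
$$\mathbb EZ=\sum_l\sum_p\mathbb E\Xi_{l,p}=\sum_ld_l=\lim_{l\to\infty}\pi_k^l(\varphi)=\pi_k(\varphi).$$
The last equality follows from (R1).

**Part 1: cost.** By Lemma A.5, $\Xi_{l,p}$ costs at most $6\Delta_l^{-1}n_p^6$. Let $p^*=\log^*M$, so that $M\le b_{p^*}$. The probability that at least one of $M$ copies draws $p>p^*$ is at most
$$Cb_{p^*}\sum_{p>p^*}(p+1)^2b_p^{-24},$$
which tends to $0$ as $M\to\infty$. The expected total cost of the copies with $p\le p^*$ is at most
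$$CM\sum_l\Delta_l^{1/4}\sum_{p\le p^*}\lambda_p\le CM\omega(p^*).$$
By Markov's inequality, $\omega$ is attained.

**Parts 2 and 3.** For part 2, repeat the argument without the index $l$, using (A.11) in place of Lemma A.8.

For part 3, (R2) gives the variance bound $Cn^{-6}$ for each block, uniformly in $k$. By part 2 of Lemma A.7, the squared bias of a block of order $n_{p-1}$ or $n_p$ is at most $C2^{-2b_{p-1}^{4/3}}\le Cn_p^{-6}$, again uniformly in $k$. Therefore $\sup_k\mathbb EZ^2\le C\sum_p\lambda_p^{-1}<\infty$. ∎
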